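# Polynomial Transients for Threshold Networks with Randomly Perturbed Symmetric Weights on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric network of $n$ threshold automata may need exponentially many steps to reach its limit cycle. We prove that random perturbation of the weights removes such transients on every connection graph. If the weights of the edges are independent, lie in $[-1,1]$, and have densities at most $\phi$, then the longest transient of the parallel iteration, over all initial states and thresholds, has expectation $O(\phi n^{43})$. The same bound holds for sequential iterations when the diagonal is nonnegative and the updating order is chosen independently of the weights. In particular, a locally maximal cut of any graph is found in smoothed polynomial time. Both bounds extend, with a factor $q^{40}$, to multithreshold automata with $q+1$ equally spaced states. Continuous automata behave differently. We construct saturated-linear networks with independent random weights and $\phi=O(n)$ in which, with high probability, some initial state produces $2^{\Omega(\sqrt n)}$ oscillations of constant amplitude.

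## 1. Introduction

A threshold network with symmetric weights reaches a cycle of period at most two when it is run in parallel [12]. If its diagonal is nonnegative, it reaches a fixed point when it is run sequentially [9,13]. The limit is the output of the network, so the length of the transient is its computing time. In the worst case this time is exponential [11].

Fogelman Soulié, Mejia, Goles, and Martinez [8] extended the energy method to continuous local functions and used it to study transients. Their bounds divide the range of the energy by its smallest possible decrease. For multithreshold automata this decrease is controlled by the smallest positive gap between an input and a threshold. That gap can be exponentially small even when the weights are random, because an automaton can receive exponentially many different inputs. Yet the transients they observed lasted only a few steps. They also suggested that sigmoid automata should be slower than threshold automata [8, remark 2].

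This leaves two questions. Do long transients require finely tuned weights? Does the answer depend on whether the local functions are discrete or continuous? We address both in the framework of smoothed analysis [21], where an arbitrary network is given and the weight of each connection is then perturbed at random.

For threshold automata, and multithreshold automata with equally spaced states, we prove that all transients of the perturbed network are polynomial. No assumption is made on the graph. The result covers the parallel iteration and every sequential iteration whose order is prescribed in advance. For general graphs, the best earlier bound known to us is $\phi n^{O(\sqrt{\log n})}$ and concerns sequential threshold networks [4].

The proof examines a stretch of trajectory during which the energy hardly decreases. Each change of state in such a stretch imposes an approximate linear equation on the weights. Earlier arguments take a union bound over the possible sequences of changes. They pay for every change, but gain only from linearly independent equations. We show that the changes which bring no new equation need not be paid for, since they can be recomputed from the exact residuals of the preceding equations. The cost of describing a stretch is then governed by its rank and by the number of automata involved, and depends only logarithmically on its length.

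For the saturated-linear function the answer is the opposite. The initial state can select which automata work in their linear range, and can thereby compensate the perturbation with exponential accuracy. We obtain random weights on which threshold automata have polynomial transients while continuous ones can oscillate $2^{\Omega(\sqrt n)}$ times.

Section 2 fixes the model and reviews earlier bounds. Parallel iterations are treated in section 3, sequential iterations in section 4, and continuous local functions in section 5.

## 2. Definitions

### 2.1 Automata networks

Let $E$ be the edge set of an undirected graph on $\{1,\ldots,n\}$. Loops are allowed. A vector $w=(w_e)_{e\in E}$ defines a symmetric matrix $W$, with $w_{ik}=0$ if $\{i,k\}\notin E$. The input to automaton $i$ is

$$A_i=\sum_k w_{ik}s_k-b_i. \tag{2.1}$$

In sections 3 and 4, the states belong to $\{0,1,\ldots,q\}$ and the local functions are *multithreshold*:

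$$f_i(u)=\#\{k:\theta_{ik}\le u\},\qquad \theta_{i1}\le\cdots\le\theta_{iq}. \tag{2.2}$$

The real numbers $\theta_{ik}$ are arbitrary but do not depend on $w$. Threshold automata correspond to $q=1$. Other equally spaced state sets, such as $\{-1,1\}$, reduce to this one by rescaling the $\theta_{ik}$ and changing $b$.

The weights are *$\phi$-random* if the $w_e$ are independent, take values in $[-1,1]$, and have densities bounded by $\phi\ge1$. An example is obtained by adding independent noise, uniform on an interval of length $1/\phi$, to arbitrary weights, provided the sums remain in $[-1,1]$.

The letter $C$ denotes absolute constants, which may change from line to line.

### 2.2 Dynamics and transients

The *parallel* iteration is

$$s_i(t+1)=f_i[A_i(t)],\qquad i=1,\ldots,n. \tag{2.3}$$

Its transient length is the least $t$ such that $s(t+2)=s(t)$.

In a *sequential* iteration, $s(t+1)$ is obtained from $s(t)$ by updating the automata one after another, in the order of a permutation $\pi_t$. The permutations are arbitrary but do not depend on $w$. The transient length is the least $t$ such that $s(t+1)=s(t)$.

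In either mode, $L(W)$ denotes the supremum of the transient length over all initial states and all $b\in\mathbb R^n$. Thus the initial state and $b$ may be chosen after the weights have been drawn.

### 2.3 Earlier bounds

#### 2.3.1 Discrete state, fixed weights

The period-two property holds for multithreshold automata [10]. Transients can be exponential in both iteration modes [11]. Finding a fixed point of a symmetric threshold network with zero diagonal is PLS-complete [17].

#### 2.3.2 Discrete state, random weights

Sequential threshold networks have been studied as the FLIP algorithm for the maximum cut problem. Polynomial bounds are known for graphs of logarithmic degree [5], graphs of logarithmic arboricity [18], and complete graphs [1,2]. For arbitrary graphs, Etscheid and Röglin [6] proved $\phi n^{O(\log n)}$, and Chen et al. [4] improved this to $\phi n^{O(\sqrt{\log n})}$. Related bounds for coordination games have an exponent that grows with the number of states [3].

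These results allow the updating order to depend on the weights, which ours do not. We know of no earlier polynomial bound on general graphs for any particular order, and of none for the parallel iteration, even on the complete graph.

We borrow three devices from [6]: subtracting two inputs of one automaton to eliminate the automata that stay still, obtaining rank from automata that change twice, and bounding the joint density of independent integer linear forms.

#### 2.3.3 Continuous state

Koiran [14] studied the convergence of continuous-state symmetric networks. Long transients were constructed in discrete time in [20] and in continuous time in [19]. These constructions use specified weights of very different magnitudes.

## 3. Parallel iterations

Give each automaton two *cells*, holding its latest states at odd and at even times. A parallel step overwrites the cells of one parity and reads only those of the other. It can therefore be performed as $n$ successive *updates* of single cells, in a fixed order. A *sweep* consists of two parallel steps, so it updates each cell once.

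An update that modifies the content of its cell is a *change*. If update $\tau$ concerns a cell of automaton $i$, its input is

$$A_\tau=\langle y_\tau,w\rangle-b_i,\qquad y_\tau\in\{0,\ldots,q\}^E. \tag{3.1}$$

Here the component of $y_\tau$ on $\{i,k\}$ is the content of the cell of $k$ being read, and the components on edges not containing $i$ are zero. The *margin* of the update is $\min_k|A_\tau-\theta_{ik}|$.

We first record what the energy of [9,10] gives.

**Lemma 1.** *Suppose that $|w_e|\le1$ for all $e$. Along any trajectory, the margins of the changes made after the first sweep have sum at most $3n^2q^2$. Moreover, $L(W)\le(q+1)^n$.*

**Proof.** Let $x,x'$ be the contents of the odd and even cells. Put

$$G_i(j)=\sum_{k=1}^{j}(\theta_{ik}+b_i),\qquad V=-\sum_{i,k}w_{ik}x_ix'_k+\sum_i\,[G_i(x_i)+G_i(x'_i)].$$

By the symmetry of $W$, an update $\tau$ that takes a cell of $i$ from $j$ to $j'$ lowers $V$ by

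$$\sum_{\min(j,j')<k\le\max(j,j')}|A_\tau-\theta_{ik}|. \tag{3.2}$$

For a change, this is at least the margin.

After the first sweep, every content of a cell of $i$ is a value $f_i(A)$ with $|A+b_i|\le nq$. A threshold separating two such values satisfies $|\theta_{ik}+b_i|\le nq$. Each of the $2n$ terms $G_i$ therefore varies by at most $nq^2$. The bilinear term varies by at most $n^2q^2$. This proves the first assertion.

If $j'<j$, then (3.2) is strictly positive. On a limit cycle $V$ is constant, so no content decreases, and hence none increases. The period is thus at most two. The states preceding the cycle are distinct, which gives the second assertion. ∎

A *window* is a set of consecutive sweeps. A *run* on a window is the evolution of the cells during these sweeps, for some $w$, some $b$, and arbitrary initial contents. A cell is *active* if it changes during the run. We call a run

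- *$\varepsilon$-slow* if each of its changes has margin at most $\varepsilon$;
- *recurrent* if it has $\alpha\ge1$ active cells and at least $2\alpha/5$ of them change twice or more.

Let $J$ be the least power of two exceeding $4n^2$. A window of at most $J$ sweeps contains at most $16n^3$ updates.

**Lemma 2.** *Suppose that each of $J$ consecutive sweeps contains a change. Then the run is recurrent on one of the $2J-1$ windows obtained from these sweeps by repeated halving.*

**Proof.** Let $\alpha(I)$ be the number of cells active in a window $I$ of $|I|$ sweeps. The inequality $\alpha(I)^2<|I|$ holds for the whole window and fails for every single sweep. Choose a smallest of the $2J-1$ windows for which it holds, and let $I',I''$ be its halves. Then

$$\alpha(I'),\ \alpha(I'')\ \ge\ \sqrt{|I|/2}\ >\ \alpha(I)/\sqrt2.$$

The number of cells active in both halves is $\alpha(I')+\alpha(I'')-\alpha(I)$. It exceeds $(\sqrt2-1)\alpha(I)>2\alpha(I)/5$. ∎

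The window found in lemma 2 may contain far more changes than active cells. The next theorem shows that this does no harm.

**Theorem 1.** *Let the weights be $\phi$-random. Fix $\varepsilon>0$ and a window of at most $J$ sweeps. The probability that some $b$ and some initial contents produce an $\varepsilon$-slow recurrent run on this window is at most*

$$C\phi\,\varepsilon\,n^{36}q^{37}. \tag{3.3}$$

**Proof.** To each $\varepsilon$-slow recurrent run we attach a discrete code and a real vector $z$ confined to a small set. We then show that these two objects determine the evolution of the active cells. Whenever a choice is needed, it is made by a fixed rule.

*Step 1. The equations of a run.* Let $\alpha$ be the number of active cells. For an active cell $c$, let $\tau(c)$ be its first change. For every update $\tau\ge\tau(c)$ of $c$, put

$$\ell_\tau=y_\tau-y_{\tau(c)}.$$

This vector depends only on the contents of active cells before $\tau$. Define

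$$U=\operatorname{span}\{\ell_\tau:\tau\text{ a change}\},\qquad U_\tau=\operatorname{span}\{\ell_{\tau'}:\tau'<\tau\text{ a change}\},$$

and let $r=\dim U$. A change $\tau$ is *marked* if it is the first change of its cell or if $\ell_\tau\notin U_\tau$. There are exactly $\alpha+r$ marked changes.

Choose $P\subset E$, with $|P|=r$, such that the restriction $\ell\mapsto\ell|_P$ is a bijection from $U$ to $\mathbb R^P$.

If $\tau$ is the second change of $c$, its output differs from that of $\tau(c)$. Hence $A_\tau\ne A_{\tau(c)}$, so $\ell_\tau\ne0$ and $\ell_\tau|_P\ne0$. Some edge of $P$ therefore contains the automaton of $c$. An edge meets at most four cells, so recurrence gives $2\alpha/5\le4r$. Thus

$$r\ge1,\qquad \alpha\le10r. \tag{3.4}$$

*Step 2. Moving the weights onto $P$.* For $e\in P$, let $u_e\in U$ be the vector whose restriction to $P$ is the unit vector at $e$. Put $\tilde w_e=\langle u_e,w\rangle$. Then

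$$\langle\ell,w\rangle=\langle\ell|_P,\tilde w\rangle\quad(\ell\in U),\qquad \tilde w=w|_P+M\,w|_{E\setminus P}, \tag{3.5}$$

where the matrix $M$ depends only on $U$ and $P$.

*Step 3. Eliminating $b$ and the inactive cells.* Let $c$ be an active cell of automaton $i$. Call an update $\tau\ge\tau(c)$ of $c$ in the window *readable* if $\ell_\tau\in U$. All changes are readable.

Among the readable updates $\tau$ of $c$ and the indices $k$, choose a pair $(\rho(c),k(c))$ minimizing $|A_\tau-\theta_{ik}|$. Set

$$\delta_c=A_{\rho(c)}-\theta_{i,k(c)}.$$

The run is $\varepsilon$-slow, so $|\delta_c|\le\varepsilon$. For a readable update $\tau$ of $c$, define the integer vector

$$v_\tau=(y_\tau-y_{\rho(c)})|_P=\ell_\tau|_P+v_{\tau(c)}. \tag{3.6}$$

Since $y_\tau-y_{\rho(c)}=\ell_\tau-\ell_{\rho(c)}$ belongs to $U$, (3.5) gives $\langle v_\tau,\tilde w\rangle=A_\tau-A_{\rho(c)}$. Hence

$$B_\tau:=\theta_{i,k(c)}+\langle v_\tau,\tilde w\rangle=A_\tau-\delta_c.$$

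By minimality, no threshold of $i$ is at distance less than $|\delta_c|$ from $A_\tau$. If $\delta_c\ge0$, there is thus no threshold in $(B_\tau,A_\tau]$. If $\delta_c<0$, there is none in $(A_\tau,B_\tau)$. The output of a readable update is therefore

$$f_i(A_\tau)=\begin{cases}\#\{k:\theta_{ik}\le B_\tau\}&\text{if }\delta_c\ge0,\\ \#\{k:\theta_{ik}<B_\tau\}&\text{if }\delta_c<0.\end{cases} \tag{3.7}$$

*Step 4. The vector $z$ and the code.* By (3.6), the vectors $v_\tau$ of the changes span $\mathbb R^P$. Go through them in chronological order, keeping each one that is not in the span of its predecessors. The vectors kept are the rows of a nonsingular integer $r\times r$ matrix $D$. Put

$$z=D\tilde w.$$

Each coordinate of $z$ has the form $A_\tau-A_{\rho(c)}$, where both updates have margin at most $\varepsilon$. Consequently $z\in Z^r$, where

$$Z=\bigcup_{i,k,k'}\big[\theta_{ik}-\theta_{ik'}-2\varepsilon,\ \theta_{ik}-\theta_{ik'}+2\varepsilon\big],\qquad |Z|\le4\varepsilon nq^2. \tag{3.8}$$

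The *code* of the run consists of:

1. the marked changes and the content written by each, which also identifies the active cells and their first changes;
2. for each active cell $c$, its initial content, the index $k(c)$, and whether $\delta_c\ge0$;
3. the set $P$;
4. the vectors $v_{\tau(c)}$, for all active $c$.

The vector $v_{\tau(c)}$ has entries in $\{-q,\ldots,q\}$ and is supported on the edges of $P$ that meet $c$. Item 4 thus involves at most $4r$ entries. By (3.4), the number of codes of rank $r$ is at most

$$10r\left[(32n^3q)^{11}\,(4q^2)^{10}\,n^2\,(3q)^4\right]^r\le10r\,(Cn^{35}q^{35})^r. \tag{3.9}$$

*Step 5. Decoding.* The *history* of a run is the evolution of its active cells. We claim that two runs with the same code and the same $z$ have the same history, even if their weights and their vectors $b$ differ.

The active cells have the same initial contents in both runs. Suppose that the histories agree before update $\tau$. By (3.6), the changes $\tau'<\tau$ have the same vectors $\ell_{\tau'}$ and $v_{\tau'}$ in both runs. So the spaces $U_\tau$ agree, and so do the rows of $D$ selected before $\tau$. Since $z$ is the same, the function $v\mapsto\langle v,\tilde w\rangle$ is the same in both runs on

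$$S_\tau=\operatorname{span}\{v_{\tau'}:\tau'<\tau\text{ a change}\}.$$

Let $c$ be the cell updated at $\tau$. There are three cases.

*Case 1.* The update is marked. Its result is then given by the code.

*Case 2.* It is unmarked, and either $c$ has not yet changed or $\ell_\tau\notin U_\tau$. A change would be marked, so neither run makes one.

*Case 3.* It is unmarked, $c$ has already changed, and $\ell_\tau\in U_\tau$. The update is readable in both runs. By (3.6), $S_\tau$ contains $v_{\tau(c)}$ and the restriction of $U_\tau$ to $P$, so it contains $v_\tau$. Hence $B_\tau$ is the same in both runs, and (3.7) gives the same output.

The claim follows by induction.

*Step 6. The probability.* Fix a code $\kappa$ of rank $r$. For a history $h$, let $Z_{\kappa,h}$ be the set of vectors $z$ arising from all $\varepsilon$-slow recurrent runs with code $\kappa$ and history $h$. This set is not random. It is measurable, being a linear image of a set of pairs $(w,b)$ defined by finitely many linear conditions. By step 5, the sets $Z_{\kappa,h}$ for distinct $h$ are disjoint subsets of $Z^r$.

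The pair $(\kappa,h)$ determines $U$, $P$, $M$, and $D$. It therefore determines the linear map

$$\Psi_{\kappa,h}(w)=D\,\big(w|_P+M\,w|_{E\setminus P}\big).$$

Conditionally on $w|_{E\setminus P}$, the vector $\Psi_{\kappa,h}(w)$ has density at most $\phi^r/|\det D|\le\phi^r$, because $D$ is a nonsingular integer matrix.

If $w$ admits a run with code $\kappa$ and history $h$, then $\Psi_{\kappa,h}(w)\in Z_{\kappa,h}$. The probability that it admits a run with code $\kappa$ is thus at most

$$\sum_h\phi^r\operatorname{vol}(Z_{\kappa,h})\le(\phi|Z|)^r.$$

Summing over codes with (3.8) and (3.9), we obtain $\sum_{r\ge1}10r\,x^r$, where $x=C\phi\varepsilon n^{36}q^{37}$. This is at most $40x$ when $x\le1/2$. For $x>1/2$, the bound $40x$ holds trivially. ∎

**Theorem 2.** *For every graph, all local functions (2.2), and $\phi$-random weights, the parallel iteration satisfies*

$$\Pr[L(W)>t]\le\frac{C\phi\,n^{42}q^{39}}{t}\quad(t>0),\qquad \mathbb E\,L(W)\le C\phi\,n^{43}q^{40}. \tag{3.10}$$

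**Proof.** Let $B\ge1$ be an integer and put $\varepsilon=6n^2q^2/B$. Divide sweeps $2,\ldots,BJ+1$ into $B$ blocks of $J$ sweeps. Call a block *bad* for $w$ if one of its $2J-1$ windows from lemma 2 admits an $\varepsilon$-slow recurrent run. By theorem 1, each block is bad with probability at most

$$\beta=2J\cdot C\phi\varepsilon n^{36}q^{37}\le C\phi\,n^{40}q^{39}/B.$$

Suppose that $L(W)>2BJ$. Along some trajectory, every sweep of these blocks then contains a change. By lemma 1, at most $B/2$ blocks contain a change of margin greater than $\varepsilon$. By lemma 2, all the other blocks are bad. Markov's inequality for the number of bad blocks gives

$$\Pr[L(W)>2BJ]\le2\beta.$$

Taking $B=\lfloor t/2J\rfloor$ proves the first bound for $t\ge2J$. For smaller $t$ it is trivial. The second bound follows by summing the first over $1\le t<(q+1)^n$ and using lemma 1. ∎

**Corollary 1.** *Let $f$ be continuous and nondecreasing, equal to $0$ to the left of some bounded interval and to $1$ to its right. Suppose that the outputs are rounded, so that the local function is $\lfloor qf\rfloor/q$. With $\phi$-random weights on any graph, the parallel iteration satisfies (3.10), with constants independent of $f$.*

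**Proof.** The rescaled states $qs_i$ follow (2.2) with $\theta_{ik}=q\min\{u:f(u)\ge k/q\}$ and with $b$ replaced by $qb$. ∎

**Remark 1.** Corollary 1 applies to truncated sigmoids at every temperature. It bounds the time needed to reach the limit cycle exactly. The bound is polynomial in the number of levels, not in the number of bits used to store a state.

## 4. Sequential iterations

Each automaton now has a single cell, and sweep number $t+1$ performs the updates in the order $\pi_t$. The definitions of changes, margins, and runs are those of section 3.

**Theorem 3.** *Let the weights be $\phi$-random on an arbitrary graph, with $w_{ii}\ge0$. For all local functions (2.2) and every sequence of permutations chosen independently of the weights, the sequential iteration satisfies (3.10).*

**Proof.** If the permutations are random, we condition on them. With $G_i$ as in lemma 1, put

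$$V(s)=-\tfrac12\sum_{i,k}w_{ik}s_is_k+\sum_iG_i(s_i).$$

An update of $i$ from $j$ to $j'$ lowers $V$ by the quantity (3.2) plus $w_{ii}(j'-j)^2/2\ge0$. After the first sweep, $V$ varies by at most $3n^2q^2$, as before. A decrease of a state lowers $V$ strictly, so a trajectory never returns to a state it has left. A sweep without a change shows that the state is a fixed point. Both assertions of lemma 1 therefore hold.

The proofs of lemma 2 and theorem 1 use only the following facts:

- There are at most $2n$ cells, and an edge meets at most four of them.
- Each sweep updates each cell once, in an order independent of $w$.
- Inputs have the form (3.1).

These facts remain true. The proof of theorem 2 does not require different blocks to follow the same order, so it also applies unchanged. ∎

**Corollary 2.** *Let any loopless graph carry $\phi$-random weights. Start from any cut, visit the vertices cyclically, and put each vertex on the side that gives the heavier cut, breaking ties in favor of a fixed side. A locally maximal cut is reached after $O(\phi n^{43})$ rounds in expectation.*

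**Proof.** Vertex $i$ is put on side $1$ exactly when $\sum_kw_{ik}(1-2s_k)\ge0$. This is a threshold network with matrix $-W$ and $b_i=-\frac12\sum_kw_{ik}$. Its fixed points are locally maximal cuts. Theorem 3 applies because $b$ may depend on $w$. ∎

**Remark 2.** An auto-associator with one hidden layer and tied weights is a symmetric network on a bipartite graph [8, section 5]. Feeding its output back, layer after layer, is a sequential iteration. If its local functions have the form (2.2) and its tied weights are perturbed so as to be $\phi$-random, theorem 3 bounds the number of passes for all inputs at once.

## 5. Continuous local functions

We now take states in $[0,1]$ and the saturated-linear function

$$f(u)=\min(1,\max(0,2u)), \tag{5.1}$$

which belongs to the class considered in [8]. A continuous trajectory need not reach its limit in finite time, so we count large movements instead. A *swing* of automaton $i$ is a passage of the sequence $s_i(0),s_i(2),s_i(4),\ldots$ from a value at most $1/10$ to a value at least $2/5$, or the reverse. Using even times ensures that a cycle of period two makes no swings. In a threshold network, an automaton makes at most $L(W)$ swings.

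Our example is built from a quadratic polynomial $H(s)=\frac12s^{\mathsf T}Qs+\langle a,s\rangle$. Let $K\ge1$ bound the absolute row sums of the symmetric matrix $Q$, and set

$$W=\tfrac12(I-Q/K),\qquad b=a/(2K). \tag{5.2}$$

The entries of $W$ lie in $[-1,1]$. The parallel iteration sends $s$ to the projection of $s-\nabla H(s)/K$ on the unit cube. The usual inequality for projections gives

$$H(s(t+1))\le H(s(t))-\tfrac K2\|s(t+1)-s(t)\|^2. \tag{5.3}$$

Hence every limit point is a fixed point. Equivalently, it is *stationary* for $H$: $\langle\nabla H(s),s'-s\rangle\ge0$ for all $s'$ in the cube.

### 5.1 A long valley

We encode an iterated tent map by quadratic penalties. Related encodings of piecewise linear maps appear in [7]. Fix $p\ge2$ and put

$$\zeta=2^{-p}/40,\qquad \eta=\zeta^2/2,\qquad \delta=8^{-p}\eta/10.$$

The *core* variables are $x=(u_0,u_1,v_1,\ldots,u_p,v_p)\in[0,1]^{2p+1}$. Write $y_0=u_0/2$ and, for $1\le j\le p$,

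$$y_j=u_j+v_j,\qquad e_j=u_j-v_j-2y_{j-1}+\tfrac12.$$

Define

$$H_0(x)=\sum_{j=1}^p(e_j^2+u_jv_j)-\eta u_0. \tag{5.4}$$

Let $x^0$ be given by $u_0=0$, $(u_1,v_1)=(0,\frac12)$, and $(u_j,v_j)=(\frac12,0)$ for $j\ge2$. Then $H_0(x^0)=0$.

Finally, let $g(y)=|2y-\frac12|$, which maps $[0,\frac12]$ onto itself, and put

$$F(u)=\big(2g^{p-1}(u/2)-\tfrac12\big)^+,$$

where the exponent denotes iteration. The function $F$ is $2^{p-1}$-Lipschitz. At the points $k2^{1-p}$, $0\le k\le2^{p-1}$, it takes the values $\frac12$ and $0$ alternately.

**Lemma 3.** *Let $H_1$ be a quadratic polynomial such that the absolute values of the coefficients of $H_1-H_0$ have sum at most $\delta$. For $x$ in the cube:*

1. *$H_1(x)\ge H_1(x^0)-\zeta^2$.*
2. *If $H_1(x)\le H_1(x^0)$, then $|u_p-F(u_0)|\le3\cdot2^p\zeta$.*
3. *If $H_1(x)\le H_1(x^0)$ and $x$ is stationary for $H_1$, then $u_0=1$.*

**Proof.** On the cube, $|H_1-H_0|\le\delta$ and $H_0\ge-\eta$. Since $\eta+2\delta\le\zeta^2$, the first assertion follows.

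If $H_1(x)\le H_1(x^0)$, the sum in (5.4) is at most $\zeta^2$. Thus $|e_j|\le\zeta$ and $\min(u_j,v_j)\le\zeta$. It follows that $|y_j-g(y_{j-1})|\le3\zeta$, and by induction that

$$|y_j-g^j(y_0)|\le3\zeta(2^j-1). \tag{5.5}$$

We also have $|u_p-(2y_{p-1}-\frac12)^+|\le2\zeta$. This gives the second assertion.

Suppose in addition that $x$ is stationary. Fix $j\ge1$ and put $c=2y_{j-1}-\frac12$. By (5.5), $|c|\le1$. The function

$$(u,v)\mapsto(u-v-c)^2+uv$$

has a Hessian with eigenvalues $1$ and $3$. Its minimum on the unit square is attained at $(c^+,c^-)$, where it vanishes.

The partial derivatives of $H_1-H_0$ are bounded by $2\delta$. By stationarity, $(u_j,v_j)$ therefore minimizes, on the square, the above function plus a linear function with coefficients bounded by $4|e_{j+1}|+2\delta$. Here $e_{p+1}=0$. Strong convexity places $(u_j,v_j)$ within distance $\sqrt2\,(4|e_{j+1}|+2\delta)$ of $(c^+,c^-)$. Hence

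$$|e_j|\le8|e_{j+1}|+4\delta,$$

and so $|e_1|\le8^p\delta$. Consequently

$$\partial H_1/\partial u_0\le2|e_1|+2\delta-\eta<0,$$

which forces $u_0=1$. ∎

### 5.2 Compensating the perturbation

Lemma 3 requires exponentially accurate coefficients. We obtain them from subset sums, a device also used in the pruning of random networks [16].

We need the following theorem of Lueker [15]. There are constants $c,C>0$ with this property. If $0<\xi<1/2$ and $m\ge C\ln(1/\xi)$, then with probability at least $1-e^{-cm}$, every number in $[-\frac12,\frac12]$ is within $\xi$ of a subset sum of $m$ independent uniform variables on $[-1,1]$.

**Lemma 4.** *There is an integer $C_0$ with the following property. Let $0<\xi<1/2$, let $m\ge C_0\ln(1/\xi)$ be an integer, and take $C_0m$ independent variables, each with density at least $1/(4\rho)$ on $[0,\rho]$. With probability at least $1-\xi$, every number in $[m\rho,3m\rho]$ is within $\xi\rho$ of one of their subset sums.*

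**Proof.** Scale so that $\rho=1$. Each exceptional event below has probability $e^{-\Omega(m)}$.

Each law is a mixture in which the uniform law on $[0,1]$ has weight $1/4$. For $C_0$ large, we may thus assume that $202m$ of the variables are independent and uniform on $[0,1]$.

Form $m$ pairs $(X_j,X_j')$ from them. The law of $X_j'-X_j$ is a mixture in which the uniform law on $[-\frac12,\frac12]$ has weight $1/2$. We may assume that at least $m/4$ differences come from this component. By Lueker's theorem, choosing one member of each pair then approximates, to within $\xi$, every number at distance at most $1/4$ from $\sum_jX_j\in[0,m]$.

Among the other $200m$ variables, those below $1/4$ have expected total $6.25m$. We may assume that their total is at least $3m$. Their partial sums then come within $1/4$ of every number in $[0,3m]$. Adding the two selections proves the lemma. ∎

**Theorem 4.** *For every $p\ge2$ there is a network with local function (5.1), on a graph with $n\le Cp^2$ vertices, with the following properties.*

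- *Its weights and its thresholds $b_i$ are independent. Each is uniform on an interval of length at least $1/(Cp)$, and the weights lie in $[-1,1]$.*
- *With probability at least $1-2^{-p}$, there is an initial state from which, under parallel iteration, one automaton makes at least $2^{p-1}$ swings.*

**Proof.** We construct a polynomial $H$ with independent random coefficients and apply (5.2).

*Step 1. The switches.* Consider three types of monomials in the core variables:

1. the products $x_ix_k$, $i\ne k$, that occur in $H_0$;
2. all squares $x_i^2$;
3. all variables $x_i$.

There are at most $12p$ of them, and each variable occurs in at most five of type 1. Let $\xi=\delta/(12p)$, $m=\lceil C_0\ln(1/\xi)\rceil=O(p)$, and $N=C_0m$. Fix constants $0<\gamma_1<\gamma_2<\gamma_3=1/10$, to be specified below.

Each monomial receives $N$ *switches*, each with its own new variables. A switch for $x_ix_k$ has variables $h,\lambda$ and contributes to $H$ the terms

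$$dh^2-h(c+\omega x_i+\omega'x_k)+c_1h\lambda+c_2\lambda-c_3\lambda^2. \tag{5.6}$$

Here $\omega,\omega'$ are uniform on $[0,\gamma_1]$. The coefficients $d,c,c_1,c_2,c_3$ are uniform within $1/10$ of $1,1,2,10,10$, respectively.

A switch for $x_i^2$ is the same, except that the term in $\omega'$ is absent and $\omega$ is uniform on $[0,\gamma_2]$. A switch for $x_i$ has a single variable $\lambda$ and contributes $-\omega\lambda x_i+c_2\lambda-c_3\lambda^2$, with $\omega$ uniform on $[0,\gamma_3]$.

In all cases, $\partial H/\partial\lambda$ is positive at $\lambda=0$ and negative at $\lambda=1$. Both values of $\lambda$ are therefore preserved by the iteration.

In (5.6), if $\lambda=1$ and $h=0$, then $\partial H/\partial h>0$. So $h$ stays at $0$, the switch contributes a constant, and we say it is *off*. If $\lambda=0$, the switch is *on* and contributes

$$d\,(h-h^*(x))^2-\frac{(c+\omega x_i+\omega'x_k)^2}{4d},\qquad h^*(x)=\frac{c+\omega x_i+\omega'x_k}{2d}\in(0,1). \tag{5.7}$$

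A switch of type 3 is on when $\lambda=1$ and off when $\lambda=0$.

Leaving aside the square $d(h-h^*)^2$, turning on a switch lowers the coefficient of its monomial by

$$\omega\omega'/(2d),\qquad \omega^2/(4d),\qquad\text{or}\qquad\omega,$$

according to its type. Put $\rho_1=\gamma_1^2/5$, $\rho_2=\gamma_2^2/5$, and $\rho_3=\gamma_3$. For type $j$, this amount has density at least $1/(4\rho_j)$ on $[0,\rho_j]$. Indeed, the product of two independent uniform variables on $[0,1]$ has density $-\ln t$, the square of one has density $1/(2\sqrt t)$, and $0.9\le d\le1.1$.

*Step 2. The core coefficients.* Give each monomial of type $j$ its coefficient in $H_0$ plus an independent variable uniform on $[\frac32m\rho_j,\frac52m\rho_j]$.

Switches also affect monomials of later types. Their total effect on the coefficient of a square is at most $5N\gamma_1^2$, and on that of a variable at most $5N\gamma_1+N\gamma_2$. Since $N=C_0m$, we can choose the absolute constants $\gamma_2$ and then $\gamma_1$ so that these effects are at most $m\rho_2/2$ and $m\rho_3/2$, respectively.

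The network has $O(p^2)$ automata, and we may take a deterministic $K=O(p)$. Every variable has a random linear coefficient and a random square coefficient. All nonconstant coefficients present in $H$ are uniform on intervals of length bounded below by an absolute constant. By (5.2), the weights and thresholds have the required laws.

*Step 3. The initial state.* With probability at least $1-12p\xi\ge1-2^{-p}$, the conclusion of lemma 4 holds for the switches of every monomial. Assume that it does.

Set the switches of type 1, then those of type 2, then those of type 3. When a monomial of type $j$ is treated, its coefficient exceeds the desired one by a number in $[m\rho_j,3m\rho_j]$. It can therefore be corrected to within $\xi$, and later choices do not alter it.

These settings define an invariant face of the cube. On this face,

$$H=H_1(x)+\sum d\,(h-h^*(x))^2+\text{constant}, \tag{5.8}$$

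where the sum is over the switches of types 1 and 2 that are on, and $H_1$ satisfies the hypothesis of lemma 3. Start on this face, with $x=x^0$ and $h=h^*(x^0)$ for these switches.

*Step 4. The trajectory.* By (5.3) and (5.8), $H_1(x(t))\le H_1(x^0)$ for all $t$. By assertion 1 of lemma 3, the total decrease of $H$ is at most $\zeta^2$. So (5.3) shows that each step has length at most $2\zeta$.

At a limit point, stationarity gives $h=h^*(x)$ for the switches in (5.8), since $h^*(x)\in(0,1)$. The point $x$ is then stationary for $H_1$. By assertion 3, $u_0(t)\to1$.

For $0\le k\le2^{p-1}$, let $t_k$ be the first even time at which $u_0\ge k2^{1-p}-2\zeta$. Then $|u_0(t_k)-k2^{1-p}|\le2\zeta$, and the $t_k$ are strictly increasing. Assertion 2 gives

$$|u_p(t_k)-F(k2^{1-p})|\le3\cdot2^p\zeta+2^{p-1}\cdot2\zeta=1/10.$$

Hence $u_p(t_k)$ is alternately at least $2/5$ and at most $1/10$. ∎

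**Remark 3.** The weights in theorem 4 are $\phi$-random with $\phi=O(n)$. By theorem 2, threshold automata connected by these same weights have a polynomial expected longest transient, while the continuous automata can make $2^{\Omega(\sqrt n)}$ swings. This gives a rigorous form to the comparison proposed in [8]. The slow initial state depends on the weights, and the theorem concerns the function (5.1) only.

## 6. Conclusion

On every graph, independent perturbation of the symmetric weights makes the transients of threshold networks polynomial in expectation, simultaneously for all initial states and thresholds. This holds for the parallel iteration and, with a nonnegative diagonal, for prescribed sequential orders. It also holds for automata with polynomially many equally spaced states. It fails for saturated-linear automata, whose initial state can undo the perturbation.

The exponents in (3.10) have not been optimized and are far above the transient lengths observed in [8]. Our argument does not cover updating orders chosen with knowledge of the weights, since decoding requires the order to be known. We also leave open whether theorem 4 holds for smooth sigmoids, or for an initial state fixed before the weights are drawn.
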